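\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.76]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cro}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}
\title{Equilibrium convergence in large games\\ with discontinuous payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limits of Nash equilibria of finite-player games that converge to a large game whose payoffs may jump with the action distribution. Actions lie in a compact metric space. Payoffs are continuous in a player's own action and in a common outcome, and the outcome may depend discontinuously on the action distribution. Players may tremble with vanishing probabilities proportional to their weights. Taken over all approximating sequences, the set of limits depends only on the limit $\kappa$ of the expected number of trembles. It is described exactly by individual rationality if $\kappa=0$, by a Poisson incentive condition if $0<\kappa<\infty$, and by equilibrium with an endogenous sharing rule if $\kappa=\infty$. The closed graph theorem of Chen, Wu and Xu is the case of continuous payoffs and no trembles. For a finite common action set, equal weights, a fixed polyhedral outcome rule and $\kappa=\infty$, we also show that only Gaussian sharing rules arise.

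\bigskip
\textbf{JEL classification}: C60; C62; C72

\bigskip
\textbf{Keywords}: Large games, closed graph property, discontinuous payoffs, endogenous sharing rule, pivotal players.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec-intro}

Large games, in which a continuum of negligible players interact through the distribution of their actions, are a tractable substitute for games with many players. The substitution is justified when equilibria of the finite-player games accumulate only at equilibria of the large game. This is the closed graph property. Following a series of results for pure strategies, Chen, Wu and Xu (2020, Theorem~1) proved it for randomized strategies, with compact action spaces, unequal weights and player-specific feasible sets. They assume that payoffs are continuous in the action distribution.

This assumption excludes elections, bank runs, and public projects that need a quorum. Three difficulties appear when it is dropped.

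First, players can remain pivotal however many they are. In Example~\ref{exam-public}, half of the players contribute to a public project in an equilibrium of every finite-player game, although contributing is strictly dominated in the large game.

Second, the large game may have no Nash equilibrium, as in Example~\ref{exam-entry}. Play can converge to a point of discontinuity and fall on each side of it with positive probability. These probabilities are lost when one records only the limiting action distribution.

Third, the limits depend on amounts of noise that the large game cannot register. In Example~\ref{exam-public}, the limits change with the expected \emph{number} of players who make a mistake, even though the \emph{fraction} who do so tends to zero.

Our main result identifies the limits in the presence of all three difficulties. Payoffs are continuous in a player's own action and in a common outcome, such as the winner of an election. Several outcomes may be compatible with one action distribution, and each finite-player game chooses among the (nearly) compatible ones by an arbitrary measurable rule. Players may tremble, with vanishing probabilities proportional to their weights. Let $\kappa\in[0,\infty]$ be the limit of the expected number of trembles, so that ordinary Nash equilibria have $\kappa=0$. A limit consists of a distribution of play and a lottery over outcomes. Theorem~\ref{thm-main} shows that, as the approximating games vary, the limits are exactly the following.
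\begin{itemize}
\item If $\kappa=0$, those in which almost every player obtains at least her security level against the outcomes compatible with the limiting action distribution.
\item If $0<\kappa<\infty$, those that can be enforced by making the outcome depend on a Poisson process of mistakes of total intensity $\kappa$.
\item If $\kappa=\infty$, those in which almost every player best responds to the lottery and takes it as given. These are equilibria with an endogenous sharing rule in the spirit of Simon and Zame (1990).
\end{itemize}

The theorem goes beyond that of Chen, Wu and Xu in two respects. (i) It needs no continuity in the action distribution. When payoffs are continuous, the three sets coincide with the set of Nash equilibria, and their theorem follows. (ii) It is exact: every point of the stated set is a limit of strict Nash equilibria of suitably chosen finite-player games. The proof cannot proceed, as it does in the continuous case, by replacing the realized action distribution with its mean. Instead, we read the effect of a deviation from the joint law of the outcome and the trembles.

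We then give two extensions of the closed graph half of the theorem. One covers Borel payoff functions that are equicontinuous in the player's own action and belong to a separable family. The other gives an inequality for bounded Borel payoffs with no continuity at all, when $\kappa=\infty$.

As an application, we consider equilibrium selection with a finite common action set, equal weights, a fixed polyhedral outcome rule and $\kappa=\infty$. Theorem~\ref{thm-gauss} shows that the limiting lottery must be Gaussian, in a sense defined below, and that this is the only further restriction when every action is used.

Section~\ref{sec-model} describes the games, and Section~\ref{sec-main} states the main theorem. Sections~\ref{sec-ext} and~\ref{sec-app} contain the extensions and the application. Section~\ref{sec-lit} discusses earlier work. The proofs are in Section~\ref{sec-proofs}.

\section{Basic models}\label{sec-model}

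For a Polish space $X$, let $\cM(X)$ be the set of Borel probability measures on $X$ with the weak topology. It is metrized by
\[
\beta(\sigma,\sigma')=\sup\Bigl\{\Bigl|\int h\,\rd(\sigma-\sigma')\Bigr| : \|h\|_\infty+\mathrm{Lip}(h)\le 1\Bigr\}.
\]
We often write $\sigma(h)$ for $\int h\,\rd\sigma$, and $\sigma(a)$ for $\sigma(\{a\})$.

\subsection{Large games}

Let $A$ be a compact metric space of actions, and let $\cC_A$ be the space of its nonempty compact subsets with the Hausdorff metric. An \emph{outcome space} is a compact metric space $Z$ together with a continuous surjection $p\colon Z\to\cM(A)$. The outcomes compatible with an action distribution $\tau$ form the set $Z_\tau=p^{-1}(\tau)$. In the usual model, $Z=\cM(A)$ and $p$ is the identity. Discontinuities occur where $Z_\tau$ has more than one element.

A \emph{characteristic} is a triple $t=(A_t,q_t,u_t)$. Here $A_t\in\cC_A$ is a feasible set, $u_t\in C(A\times Z)$ is a payoff function, and $q_t\in\cM(A)$, with $q_t(A_t)=1$, is the distribution of the player's action when she trembles. The set $T$ of characteristics is Polish under the maximum of the Hausdorff, $\beta$ and supremum distances. For $\pi\in\cM(Z)$, put $u_t(a,\pi)=\int u_t(a,z)\,\pi(\rd z)$.

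A \emph{large game} is a measurable map $G$ from an atomless probability space $(I,\mathcal I,\lambda)$ to $T$. We write $\mu=\lambda G^{-1}$, and assume that $q_t$ has support $A_t$ for $\mu$-almost all $t$.\footnote{\label{fn-q}Games specified without $q_t$ are included, because there is a continuous map $q\colon\cC_A\to\cM(A)$ such that $q(B)$ has support $B$. Attaching $q(A_t)$ to each characteristic therefore preserves weak convergence. To construct $q$, embed $\cM(A)$ affinely and homeomorphically in $\ell^2$, and take a dense sequence $\{c_k\}$ in $A$. The compact convex set $\cM(B)$ depends continuously on $B$, and hence so does its point $\sigma_k(B)$ nearest to $\delta_{c_k}$. Set $q(B)=\sum_{k\ge1}2^{-k}\sigma_k(B)$. If $c\in B$, then $\delta_c$ lies in the closure of $\{\sigma_k(B)\}_k$, so $c$ is in the support of $q(B)$.}

A randomized strategy profile is a measurable map $g\colon I\to\cM(A)$ with $g(i)(A_{G(i)})=1$ almost everywhere. It induces the distribution $\nu=\int\delta_{G(i)}\otimes g(i)\,\rd\lambda(i)$ on $T\times A$. Conversely, suppose that $\nu$ has marginal $\mu$ on $T$ and is concentrated on $\{(t,a):a\in A_t\}$. Then $\nu$ is induced by the profile $g(i)=\nu(\cdot\mid G(i))$. We therefore work with such distributions directly, and always denote the marginal of $\nu$ on $A$ by $\tau$. A \emph{feasible pair} $(\nu,\pi)$ consists of such a $\nu$ and a lottery $\pi\in\cM(Z_\tau)$, called the \emph{sharing rule}.

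\begin{defn}[Sharing rule equilibrium]\label{defn-sre}\rm
A feasible pair $(\nu,\pi)$ is a \emph{sharing rule equilibrium} of $G$ if, for $\nu$-almost all $(t,a)$,
\[
u_t(a,\pi)\ge u_t(b,\pi)\quad\text{for all } b\in A_t .
\]
\end{defn}

If $Z_\tau$ is a singleton, this is the usual randomized strategy Nash equilibrium.

\subsection{Finite-player games}

A finite-player game $G^n$ has a set $I^n$ of $n$ players, with positive weights $\lambda_i$ that sum to one and characteristics $t_i=(A_i,q_i,u_i)\in T$. The dependence of these data on $n$ is suppressed. An action profile $x\in\prod_iA_i$ has societal summary $s(x)=\sum_i\lambda_i\delta_{x_i}$. The game also has an \emph{outcome rule}, which is a Borel map $\varphi^n\colon\prod_iA_i\to\cM(Z)$. Player $i$ receives $u_i(x_i,\varphi^n(x))$. The rule need not be continuous or anonymous.

Finally, the game has a \emph{noise level} $\kappa_n\ge0$ such that $\varepsilon_i=\kappa_n\lambda_i<1$ for all $i$. Player $i$ chooses a strategy $g^n(i)\in\cM(A_i)$. Independently of the others, she follows it with probability $1-\varepsilon_i$, and otherwise trembles and draws her action from $q_i$, as in Selten (1975). Thus $\kappa_n$ is the expected number of trembles. Let $V_i(b)$ be the expected payoff of $i$ when her realized action is $b$ and the others play $g^n$ with these trembles.

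\begin{defn}[Nash equilibrium]\rm
A profile $g^n$ is a \emph{Nash equilibrium} of $G^n$ if each $g^n(i)$ is concentrated on the maximizers of $V_i$ over $A_i$. It is \emph{strict} if each $V_i$ has a unique maximizer.
\end{defn}

For $\kappa_n=0$ this is the ordinary definition. A profile $g^n$ \emph{induces} the pair $(\nu^n,\pi^n)$, where $\nu^n=\sum_i\lambda_i\,\delta_{t_i}\otimes g^n(i)$ and $\pi^n$ is the law of the outcome.

\begin{defn}[Convergence of games]\rm
A sequence $\{G^n\}$, defined for all large $n$, \emph{converges} to $G$ if
\begin{itemize}
\item[(C1)] $\sum_i\lambda_i\delta_{t_i}\to\mu$ weakly, $\max_i\lambda_i\to0$, and $\max_i\varepsilon_i\to0$; and
\item[(C2)] for some $\alpha_n\to0$, every $\varphi^n(x)$ is concentrated on $\{z:\beta(p(z),s(x))\le\alpha_n\}$.
\end{itemize}
\end{defn}

\section{Main results}\label{sec-main}

\subsection{Motivating examples}

In both examples, $A=\{0,1\}$, the players are identical, and trembles are uniform on $A$. An outcome is a pair $(\sigma,r)\in\cM(A)\times\{0,1\}$ such that $r=1$ if $\sigma(1)>\frac12$ and $r=0$ if $\sigma(1)<\frac12$. The game $G^n$ has equal weights, and its outcome is $(s(x),r)$, with $r=1$ exactly when $s(x)(1)\ge\frac12$.

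\begin{exam}\label{exam-public}
A project is carried out when $r=1$. Action $1$ is a contribution that costs $c\in(0,1)$, so $u(a,(\sigma,r))=r-ca$. Nobody contributes in any sharing rule equilibrium of the large game.
\end{exam}

\begin{claim}\label{claim-public}
Suppose that $\kappa_n\to\kappa<\infty$. There is a cost $c\in(0,1)$ such that, for all large $n$, the game $G^n$ of Example~\ref{exam-public} has a Nash equilibrium in which exactly $\lceil n/2\rceil$ players choose to contribute.
\end{claim}

\begin{exam}\label{exam-entry}
Action $1$ is entry into a market, which is congested when $r=1$. Staying out pays $0$, and entering pays $1-3r$. If the large game uses the rule of $G^n$, it has no Nash equilibrium: everyone enters when $\tau(1)<\frac12$, and nobody enters otherwise. It has exactly one sharing rule equilibrium, in which $\tau(1)=\frac12$ and congestion has probability $\frac13$.
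\end{exam}

\subsection{The limits of Nash equilibria}

Let $Y=T\times A\times A$. A point $y=(t,a,b)$ represents a player with characteristic $t$ who intends to play $a$ and plays $b$. Given $\nu$, define
\[
m(\rd t,\rd a,\rd b)=\nu(\rd t,\rd a)\,q_t(\rd b).
\]
Let $\cN(Y)$ be the Polish space of finite counting measures on $Y$ with the weak topology. A Poisson process with intensity $\kappa m$ is a random element of $\cN(Y)$ made up of a Poisson$(\kappa)$ number of independent points with law $m$.

\begin{defn}[$\kappa$-equilibrium]\label{defn-kappa}\rm
For $\kappa\in[0,\infty]$, let $\cE_\kappa(G)$ be the set of feasible pairs $(\nu,\pi)$ with the following property.
\begin{itemize}
\item[(a)] If $\kappa=0$: for $\nu$-almost all $(t,a)$,
\[
u_t(a,\pi)\ge\max_{b\in A_t}\,\min_{z\in Z_\tau}u_t(b,z).
\]
\item[(b)] If $0<\kappa<\infty$: there is a Borel map $F\colon\cN(Y)\to\cM(Z_\tau)$ such that, for a Poisson process $\eta$ with intensity $\kappa m$, we have $\bE F(\eta)=\pi$ and
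\[
u_t(a,\pi)\ge u_t\bigl(b,\bE F(\eta+\delta_y)\bigr)\quad\text{for $m$-almost all } y=(t,a,b).
\]
\item[(c)] If $\kappa=\infty$: $(\nu,\pi)$ is a sharing rule equilibrium.
\end{itemize}
\end{defn}

In (b), the outcome reacts to the list $\eta$ of mistakes. A deviation adds one entry to the list, and it cannot be distinguished from an accident.

\begin{thm}\label{thm-main}
Let $G$ be a large game, and let $\kappa\in[0,\infty]$.
\begin{itemize}
\item[(i)] Suppose that $\{G^n\}$ converges to $G$, that $\kappa_n\to\kappa$, and that each $g^n$ is a Nash equilibrium of $G^n$. Then the sequence of induced pairs $(\nu^n,\pi^n)$ is relatively compact, and all its limit points belong to $\cE_\kappa(G)$.
\item[(ii)] Suppose that $(\nu,\pi)\in\cE_\kappa(G)$, that $\kappa_n\to\kappa$, and that $\kappa_n/n\to0$. Then there are games $G^n$ with noise levels $\kappa_n$ that converge to $G$ and have strict Nash equilibria with $(\nu^n,\pi^n)\to(\nu,\pi)$. These games can be chosen with finite action sets, with $\max_i|n\lambda_i-1|\to0$, and with outcome rules $\varphi^n(x)=\psi^n(s(x))$, where $\psi^n\colon\cM(A)\to\cM(Z)$ is continuous.
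\end{itemize}
\end{thm}

Take $Z=\cM(A)$, $\varphi^n(x)=\delta_{s(x)}$ and $\kappa_n=0$. Then $\cE_0(G)$ is the set of Nash equilibria, and part~(i), with footnote~\ref{fn-q}, gives Theorem~1 of Chen, Wu and Xu (2020). Part~(i) and Claim~\ref{claim-public} also locate the exact amount of noise that restores the closed graph property in general.

\begin{cro}\label{cro-threshold}
Let $\kappa_n/n\to0$. The following are equivalent: (a) $\kappa_n\to\infty$; (b) for every large game and every sequence of games converging to it with noise levels $\kappa_n$, all limit points of Nash equilibria are sharing rule equilibria.
\end{cro}

\begin{rmk}
The games in part~(ii) have payoffs $u_i(a,\psi^n(\sigma))$ that are continuous in $(a,\sigma)$, so they are finite-player games of the usual kind. They are constructed for the given pair, however. Their characteristics are perturbed, their outcome rules are designed, and their slightly unequal weights allow $s(x)$ to reveal $x$. A particular approximating sequence may have fewer limits; see Section~\ref{sec-app}.
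\end{rmk}

The next result describes how the limit set shrinks as the noise grows.

\begin{prop}\label{prop-nested}
The sets $\cE_\kappa(G)$ decrease in $\kappa\in[0,\infty]$, and $\bigcap_{\kappa<\infty}\cE_\kappa(G)=\cE_\infty(G)$. Moreover, let $(\nu,\pi)\in\cE_\kappa(G)$ with $0<\kappa<\infty$. Suppose that $Z_\tau$ has $K<\infty$ elements and that, for $\mu$-almost all $t$, each $u_t(b,\cdot)$ varies by at most $1$ on $Z_\tau$. Then
\[
\int\bigl[u_t(b,\pi)-u_t(a,\pi)\bigr]^+\,\rd m\le\frac12\sqrt{\frac{K-1}{\kappa}} .
\]
\end{prop}

\begin{claim}\label{claim-poisson}
In Example~\ref{exam-public} with $0<\kappa<\infty$, the set $\cE_\kappa(G)$ contains a pair with $\tau(1)=\frac12$ if and only if
\[
c\le\max_{k\ge0}\,e^{-\kappa/4}\frac{(\kappa/4)^k}{k!}.
\]
\end{claim}

This bound decreases strictly from $1$ to $0$, and it is of order $\kappa^{-1/2}$ for large $\kappa$. Hence any two values of $\kappa$ give different limit sets in some game. The integral in Proposition~\ref{prop-nested} equals $c/4$ here, so the order $\kappa^{-1/2}$ cannot be improved.

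\section{Extensions}\label{sec-ext}

\subsection{Borel payoff functions}

Discontinuous payoffs are often given without an outcome space. Let $\cV_A$ be the Banach space, under the supremum norm, of bounded Borel functions $u$ on $A\times\cM(A)$ for which the family $\{u(\cdot,\sigma)\}_{\sigma\in\cM(A)}$ is equicontinuous. If $A$ is finite, every bounded Borel function qualifies.

\begin{prop}\label{prop-borel}
Let $S$ be a separable linear subspace of $\cV_A$. There are an outcome space $(Z,p)$, a Borel map $\iota\colon\cM(A)\to Z$ with dense range and $p\circ\iota=\mathrm{id}$, and a linear isometry $u\mapsto\hat u$ from $S$ into $C(A\times Z)$ such that $u(a,\sigma)=\hat u(a,\iota(\sigma))$ for all $u\in S$, $a\in A$ and $\sigma\in\cM(A)$.
\end{prop}

Consider games with payoffs in $S$ whose distributions of characteristics converge weakly. Theorem~\ref{thm-main}(i) applies to them with the rule $\varphi^n(x)=\delta_{\iota(s(x))}$. Since $\iota$ has dense range, each $z\in Z_\tau$ is a limit of points $\iota(\sigma_k)$ with $\sigma_k\to\tau$, and then $\hat u(\cdot,z)=\lim_ku(\cdot,\sigma_k)$ for all $u\in S$. A sharing rule is thus a lottery, common to all players, over limiting payoffs near $\tau$.

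In particular, the ordinary closed graph conclusion holds without trembles as soon as almost every payoff function of the large game is continuous in $\sigma$ at the single limit point $\tau$.

\subsection{Discontinuity in a player's own action}

Now let $T$ be any Polish space, with continuous maps $t\mapsto A_t$ and $t\mapsto q_t$ such that $q_t(A_t)=1$. Let $(t,a,z)\mapsto u_t(a,z)$ be any bounded Borel function, and keep the other definitions and assumptions of Section~\ref{sec-model}. Write $\overline u$ and $\underline u$ for the upper and lower semicontinuous envelopes of $u$ on $T\times A\times Z$.

\begin{prop}\label{prop-own}
Suppose that $\{G^n\}$ converges to $G$ with $\kappa_n\to\infty$. Every limit point $(\nu,\pi)$ of Nash equilibria is a feasible pair and satisfies
\[
\overline u_t(a,\pi)\ge\sup_{b\in A_t}\underline u_t(b,\pi)\quad\text{for $\nu$-almost all }(t,a).
\]
In particular, it is a sharing rule equilibrium if $u$ is continuous at $\nu\otimes\pi$-almost every point and $\sup_{b\in A_t}\underline u_t(b,\pi)=\sup_{b\in A_t}u_t(b,\pi)$ for $\mu$-almost all $t$.
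\end{prop}

We do not claim a converse in this setting.

\section{An application: equilibrium selection under a fixed rule}\label{sec-app}

We return to the model of Section~\ref{sec-model}. A modeler often knows the rule that the finite-player games use, and can use it to discard some sharing rule equilibria.

Let $A$ be finite with at least two elements. Regard $\cM(A)$ as a subset of $\bR^A$, and put $W=\{v\in\bR^A:\sum_av_a=0\}$. A \emph{polyhedral rule} is a map $r$ from $\bR^A$ to a finite set of regimes such that $r(\sigma)$ depends only on the signs ($-$, $0$ or $+$) of finitely many affine functions of $\sigma$. Quorum and plurality rules are examples. Let $Z$ be the closure of $\{(\sigma,r(\sigma)):\sigma\in\cM(A)\}$, and identify a sharing rule with a distribution over regimes. Call $G^n$ \emph{plain} if it has equal weights and its outcome is $(s(x),r(s(x)))$.

For $v\in W$, let $r_\tau(v)$ be the common value of $r(\tau+hv)$ for all small $h>0$. Then $r_\tau$ is invariant under positive scaling, and $r(\sigma)=r_\tau(\sigma-\tau)$ for all $\sigma\in\cM(A)$ near $\tau$.

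\begin{defn}[Gaussian sharing rule]\rm
A sharing rule is \emph{Gaussian at $\tau$} if it lies in the closure of the set of laws of $r_\tau(\xi)$, where
\begin{equation}\label{eq-xi}
\xi=v+\sum_{a<b}w_{ab}\,\zeta_{ab}\,(\delta_a-\delta_b),\qquad v\in W,\quad w_{ab}>0 .
\end{equation}
Here the sum is over pairs of distinct actions, and the $\zeta_{ab}$ are independent standard normal variables.
\end{defn}

\begin{thm}\label{thm-gauss}
Let $A$ be finite and $r$ polyhedral. Suppose that $A_t=A$ for $\mu$-almost all $t$, that $\kappa_n\to\infty$, and that $\kappa_n/n\to0$.
\begin{itemize}
\item[(i)] If plain games with noise levels $\kappa_n$ converge to $G$, then every limit point $(\nu,\pi)$ of their Nash equilibria is a sharing rule equilibrium, and $\pi$ is Gaussian at $\tau$.
\item[(ii)] Let $(\nu,\pi)$ be a sharing rule equilibrium such that $\pi$ is Gaussian at $\tau$ and $\tau(a)>0$ for all $a$. Then $(\nu,\pi)$ is a limit of Nash equilibria of some plain games with noise levels $\kappa_n$ that converge to $G$.
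\end{itemize}
\end{thm}

Plain games converging to $G$ can be obtained by sampling characteristics from $\mu$, and they have equilibria by Nash's theorem. Hence this selection is never empty.

\begin{cro}\label{cro-select}
Under the assumptions of Theorem~\ref{thm-gauss}, $G$ has a sharing rule equilibrium with a Gaussian sharing rule. If it has only one, then the Nash equilibria of any plain games converging to $G$ with noise levels $\kappa_n$ converge to it.
\end{cro}

\begin{exam}
Let $A=\{0,1,2\}$, with identical players and uniform trembles. For $j=1,2$, project $j$ succeeds ($r_j=1$) if $\sigma(j)\ge\frac13$, and fails ($r_j=0$) otherwise. Action $0$ pays $0$, action $1$ pays $r_1r_2-\frac12$, and action $2$ pays $(1-r_1)(1-r_2)-\frac12$.

There are two sharing rule equilibria. Suppose first that $\tau(1)>0$. Then $\pi(1,1)\ge\frac12$. This forces $\tau(2)>0$, and hence $\pi(0,0)\ge\frac12$. So $\tau=(\frac13,\frac13,\frac13)$ and $\pi(1,1)=\pi(0,0)=\frac12$. Suppose next that $\tau(1)=0$. Then action $2$ pays $\frac12-r_2$, so $\tau=(\frac23,0,\frac13)$ and project $2$ succeeds with probability $\frac12$.

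The first equilibrium is not Gaussian. In \eqref{eq-xi}, $\mathrm{Cov}(\xi_1,\xi_2)=-w_{12}^2<0$. Negatively correlated jointly normal variables satisfy $\bP(\xi_1\ge0,\xi_2\ge0)\le\bP(\xi_1\ge0)\bP(\xi_2\ge0)$ (Slepian, 1962). Thus every Gaussian sharing rule at $(\frac13,\frac13,\frac13)$ has $\pi(1,1)\le\pi(r_1=1)\,\pi(r_2=1)$, which fails here. When $\kappa_n\to\infty$, all equilibria of plain games converging to this game therefore converge to the second equilibrium.
\end{exam}

\section{Related literature}\label{sec-lit}

The closed graph property goes back to Green (1984) and Housman (1988). Khan et al.\ (2013), Qiao and Yu (2014) and He et al.\ (2017) study it for pure strategies, and Lacker and Ramanan (2019) use upper hemicontinuity to obtain large deviation estimates. The closest paper is Chen, Wu and Xu (2020), whose treatment of weights, feasible sets and convergence of games we follow. In the converse direction, Carmona and Podczeck (2021, 2022) and Chen, Wu and Xu (2024) approximate equilibria of large games by exact or approximate equilibria of finite-player games. These results concern payoffs that are continuous in the action distribution.

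The idea of making the resolution of a discontinuity part of the solution is due to Simon and Zame (1990), who prove existence for games with finitely many players. The use of semicontinuous envelopes in Proposition~\ref{prop-own} is familiar from Reny (1999). Example~\ref{exam-public} is a version of the game of Palfrey and Rosenthal (1984). Nutz and Zhang (2021) show, in a mean field contest, that a jump in the reward can prevent the mean field strategy from being an approximate equilibrium of the finite-player games.

It is known that a small player can be disciplined when her deviation is detected, and that enough noise removes her influence. See Green (1980), Levine and Pesendorfer (1995), Fudenberg, Levine and Pesendorfer (1998), and Al-Najjar and Smorodinsky (2000). The cases $\kappa=0$ and $\kappa=\infty$ rest on these two ideas, and the covariance bound behind Proposition~\ref{prop-nested} is an influence estimate of the same kind. For anonymous games with finitely many actions and tremble probability $\varepsilon$, Peretz, Schreiber and Schulte-Geers (2020) compute the worst-case influence of one player, which is of order $(n\varepsilon)^{-1/2}$. Thus the role of the scale $1/n$ is not new. Poisson models of pivotal events are also standard since Myerson (1998), although there it is the population that is Poisson.

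Our contribution is the exact description of the limits of equilibria at every noise level, for compact action spaces and arbitrary weights, together with the Gaussian restriction under a fixed polyhedral rule. We are not aware of earlier versions of these characterizations.

\section{Appendix}\label{sec-proofs}

Besides standard facts about weak convergence, we use the following results.

\smallskip\noindent\emph{Mecke equation} (Last and Penrose, 2017, Theorem~4.1). If $\eta$ is a Poisson process with intensity $\kappa m$ and $\Phi$ is bounded and measurable, then
\[
\bE\int\Phi(\eta,y)\,\eta(\rd y)=\kappa\int\bE\,\Phi(\eta+\delta_y,y)\,m(\rd y).
\]

\noindent\emph{Poisson approximation} (Le Cam, 1960). A Bernoulli$(\varepsilon)$ variable and a Poisson$(\varepsilon)$ variable can be coupled so that they differ with probability at most $\varepsilon^2$. Suppose that independent trials each produce one random point with probability $\varepsilon_i$, and none otherwise. It follows that the resulting point process is within total variation distance $\sum_i\varepsilon_i^2$ of the Poisson process with the same mean measure.

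\smallskip\noindent\emph{Normal approximation} (Bentkus, 2005). Let $X_1,\dots,X_n$ be independent centered random vectors in $\bR^k$ whose sum has invertible covariance matrix $\Sigma$. On every convex Borel set, the law of the sum differs from $N(0,\Sigma)$ by at most $Ck^{1/4}\sum_i\bE|\Sigma^{-1/2}X_i|^3$, where $C$ is an absolute constant.

\subsection{Proofs of the claims}

\begin{proof}[Proof of Claim~\ref{claim-public}]
Let $h=\lceil n/2\rceil$ players choose to contribute. Each player switches her action with probability $\kappa_n/(2n)$. Hence the net change in the number of contributions of the opponents of a given player converges in law to $N'-N$, where $N$ and $N'$ are independent Poisson$(\kappa/4)$ variables.

A player is pivotal when exactly $h-1$ opponents contribute. The probability of this event tends to $\rho_0=\bP(N'-N=0)$ for a contributor, and to $\rho_1=\bP(N'-N=-1)$ for a non-contributor. We have
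\[
\rho_0-\rho_1=\tfrac12\sum_{k\in\bZ}\bigl(\bP(N=k)-\bP(N=k+1)\bigr)^2>0 .
\]
For any $c\in(\rho_1,\rho_0)$, the profile is an equilibrium for all large $n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim-poisson}]
Let $\tau(1)=\frac12$, and let $R(\eta)$ be the probability of $r=1$ under $F(\eta)$. The number $N$ of points of $\eta$ at $y=(t,1,0)$ is Poisson$(\kappa/4)$, and it is independent of the rest of $\eta$. The constraint at $y$ reads $c\le\bE R(\eta)-\bE R(\eta+\delta_y)$. The right side is at most the total variation distance between the laws of $N$ and $N+1$. By unimodality, this distance is $\max_k\bP(N=k)$.

The bound is attained by $R=\mathbf 1\{N\le k^*\}$, where $k^*$ is a mode of $N$. This choice ignores all other trembles, so the other three constraints hold as well.
\end{proof}

\subsection{Proof of the main theorem}

\subsubsection{Lemmas}

Let $\{G^n\}$ converge to $G$, and let $g^n$ be any profiles. For each player, draw independently an intended action $a_i\sim g^n(i)$, an alternative action $b_i\sim q_i$, and a Bernoulli$(\varepsilon_i)$ variable $\chi_i$. Her realized action $x_i$ is $b_i$ if $\chi_i=1$, and $a_i$ otherwise. Then draw the outcome $z^n$ from $\varphi^n(x)$. Put $y_i=(t_i,a_i,b_i)$.

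Let $P_i$ be the joint law of $y_i$ and the outcome when the rule is applied to $(a_i,x_{-i})$. Let $Q_i$ be the same law when the rule is applied to $(b_i,x_{-i})$. Thus $(y_i,z^n)$ has law $P_i$ on the event $\chi_i=0$, and law $Q_i$ on the event $\chi_i=1$. Define
\[
P^n=\sum_i\lambda_iP_i,\qquad Q^n=\sum_i\lambda_iQ_i .
\]
The first lemma involves neither payoffs nor optimality.

\begin{lem}\label{lem-limit}
Suppose that $\kappa_n\to\kappa$ and $(\nu^n,\pi^n)\to(\nu,\pi)$. Then $(\nu,\pi)$ is feasible and $P^n\to m\otimes\pi$. Along a subsequence, $Q^n$ converges to a measure $m(\rd y)Q_y(\rd z)$ with $Q_y\in\cM(Z_\tau)$. Moreover:
\begin{itemize}
\item[(a)] if $\kappa=\infty$, we can take $Q_y=\pi$;
\item[(b)] if $0<\kappa<\infty$, we can take $Q_y=\bE F(\eta+\delta_y)$, where $\eta$ is Poisson with intensity $\kappa m$ and $F\colon\cN(Y)\to\cM(Z_\tau)$ is a Borel map with $\bE F(\eta)=\pi$.
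\end{itemize}
\end{lem}

\begin{proof}
We first locate the limiting outcomes. We then identify the limit of $P^n$, and finally that of $Q^n$.

\medskip\noindent\textbf{Step 1.} The marginal of $\nu$ on $T$ is $\mu$. The set $\{(t,a):a\in A_t\}$ is closed, so it has $\nu$-measure one. Both $P^n$ and $Q^n$ have the marginal $m^n=\nu^n(\rd t,\rd a)q_t(\rd b)$ on $Y$. Since $t\mapsto q_t$ is continuous, $m^n\to m$. Since $Z$ is compact, $\{P^n\}$ and $\{Q^n\}$ are tight.

For bounded continuous $f$ on $Y$, the sum $\sum_i\lambda_if(y_i)$ has mean $m^n(f)$ and variance at most $\|f\|_\infty^2\max_i\lambda_i$. Therefore
\begin{equation}\label{eq-lln}
\sum_i\lambda_if(y_i)\to m(f)\quad\text{in }L^2 .
\end{equation}
The total weight $\sum_i\lambda_i\chi_i$ of the trembling players has mean at most $\max_i\varepsilon_i\to0$. Applying \eqref{eq-lln} to a countable dense family of continuous functions of the intended action, we obtain $\beta(s(x),\tau)\to0$ in probability.

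Changing $x_i$ moves $s(x)$ by at most $2\lambda_i$. So by (C2), $\beta(p(z),\tau)\to0$ in probability under each of $\pi^n$, $P^n$ and $Q^n$. As $p$ is continuous, $z\in Z_\tau$ almost surely under every limit point of these measures. Hence $(\nu,\pi)$ is feasible. Also, every limit point of $\{Q^n\}$ disintegrates as $m(\rd y)Q_y(\rd z)$ with $Q_y\in\cM(Z_\tau)$.

\medskip\noindent\textbf{Step 2.} Let $f$ be bounded and continuous on $Y$, and let $k\in C(Z)$. The products $f\otimes k$ determine measures on $Y\times Z$. We have
\[
\bE\Bigl[k(z^n)\sum_i\lambda_if(y_i)\Bigr]=\sum_i\lambda_i\bigl[(1-\varepsilon_i)P_i+\varepsilon_iQ_i\bigr](f\otimes k)=P^n(f\otimes k)+o(1).
\]
By \eqref{eq-lln}, the left side tends to $m(f)\pi(k)$. Tightness now gives $P^n\to m\otimes\pi$.

\medskip\noindent\textbf{Step 3.} Let $\eta^n=\sum_i\chi_i\delta_{y_i}$ be the point process of trembles. Because $\varepsilon_i=\kappa_n\lambda_i$,
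\begin{equation}\label{eq-campbell}
\bE\bigl[\eta^n(f)\,k(z^n)\bigr]=\sum_i\varepsilon_iQ_i(f\otimes k)=\kappa_n\,Q^n(f\otimes k).
\end{equation}

Suppose that $\kappa=\infty$. The variable $\eta^n(f)/\kappa_n$ has mean $m^n(f)$ and variance at most $\|f\|_\infty^2/\kappa_n$. So \eqref{eq-campbell} gives $Q^n(f\otimes k)\to m(f)\pi(k)$, which proves (a).

Suppose that $0<\kappa<\infty$. The law of $\eta^n$ is within total variation distance $\sum_i\varepsilon_i^2\le\kappa_n\max_i\varepsilon_i\to0$ of a Poisson process with intensity $\kappa_nm^n$. The latter converges in law to a Poisson process $\eta$ with intensity $\kappa m$, since both the number of points and the law of each point converge. Along a subsequence, $(\eta^n,z^n)$ therefore converges in law to a pair $(\eta,z)$ with $z\sim\pi$. Let $F(\eta)$ be a regular conditional law of $z$ given $\eta$. It can be chosen in $\cM(Z_\tau)$, and $\bE F(\eta)=\pi$.

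The map $(\eta,z)\mapsto\eta(f)k(z)$ is continuous. The bound $\bE[\eta^n(Y)^2]\le\kappa_n+\kappa_n^2$ gives uniform integrability. By \eqref{eq-campbell} and the Mecke equation,
\[
\kappa_nQ^n(f\otimes k)\to\bE\bigl[\eta(f)\,F(\eta)(k)\bigr]=\kappa\int f(y)\,\bE\bigl[F(\eta+\delta_y)(k)\bigr]\,m(\rd y).
\]
This proves (b).
\end{proof}

Call $f\colon Y\to[0,\infty)$ a \emph{test function} if it is bounded and continuous and, for some $M$, vanishes whenever $\|u_t\|_\infty\ge M$.

\begin{lem}\label{lem-ineq}
Let $P^n$ and $Q^n$ be any probability measures on $Y\times Z$ with $P^n\to m\otimes\pi$ and $Q^n\to m(\rd y)Q_y(\rd z)$. Suppose that, for all $n$ and all test functions $f$,
\begin{equation}\label{eq-ic}
\int f(y)\,u_t(a,z)\,\rd P^n\ge\int f(y)\,u_t(b,z)\,\rd Q^n .
\end{equation}
Then $u_t(a,\pi)\ge u_t(b,Q_y)$ for $m$-almost all $y=(t,a,b)$.
\end{lem}

\begin{proof}
Both integrands are bounded and continuous, so
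\[
\int f(y)\bigl[u_t(a,\pi)-u_t(b,Q_y)\bigr]\,m(\rd y)\ge0 .
\]
Take $f(y)=f_0(y)(M-\|u_t\|_\infty)^+$, where $f_0\ge0$ is any bounded continuous function. A finite signed measure that gives every such $f_0$ a nonnegative integral is nonnegative. Thus the bracket is nonnegative almost everywhere on $\{\|u_t\|_\infty<M\}$. Let $M\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-main}(i)}

The marginals of $\nu^n$ on $T$ converge, and $A$ and $Z$ are compact. Hence $\{(\nu^n,\pi^n)\}$ is relatively compact by Prohorov's theorem. Pass to a subsequence that converges to a given limit point $(\nu,\pi)$ and along which the conclusions of Lemma~\ref{lem-limit} hold.

Since $y_i$ is independent of $x_{-i}$, the two sides of \eqref{eq-ic} equal
\[
\sum_i\lambda_i\bE\bigl[f(y_i)V_i(a_i)\bigr]\quad\text{and}\quad\sum_i\lambda_i\bE\bigl[f(y_i)V_i(b_i)\bigr].
\]
In equilibrium, $V_i(a_i)\ge V_i(b_i)$ almost surely, so \eqref{eq-ic} holds. Lemma~\ref{lem-ineq} gives $u_t(a,\pi)\ge u_t(b,Q_y)$ for $m$-almost all $y$.

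If $0<\kappa<\infty$, this is the required condition, by Lemma~\ref{lem-limit}(b). If $\kappa=\infty$, the right side is $u_t(b,\pi)$. If $\kappa=0$, it is at least $\min_{z\in Z_\tau}u_t(b,z)$. In the last two cases we have, for $\nu$-almost all $(t,a)$, the required inequality for $q_t$-almost all $b$. Its right side is continuous in $b$, and $q_t$ has support $A_t$. So it holds for all $b\in A_t$. \qed

\subsubsection{Proof of Theorem~\ref{thm-main}(ii)}

Fix $\gamma\in(0,1)$. In Step~1 we replace $\nu$ by a nearby distribution with finitely many characteristics and actions. In Step~2 we find lotteries that enforce it up to an error of $4\gamma$. Step~3 builds the finite-player games, and Step~4 lets $\gamma$ tend to zero.

\medskip\noindent\textbf{Step 1.} Choose a Borel partition $T_0,T_1,\dots,T_J$ of $T$ such that $\mu(T_0)\le\gamma$ and $T_1,\dots,T_J$ are nonempty with diameter at most $\gamma$. Pick $\bar t_j\in T_j$ for $j\ge1$, and write $\bar u_j$ for its payoff function. Next choose a Borel partition $D_1,\dots,D_L$ of $A$ into nonempty sets of diameter at most $\gamma$, so fine that every $\bar u_j(\cdot,z)$ varies by at most $\gamma$ on each $D_l$. Pick $d_l\in D_l$. Then
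\begin{equation}\label{eq-osc}
|u_t(b,z)-\bar u_j(d_l,z)|\le2\gamma\qquad\text{for } j\ge1,\ t\in T_j,\ b\in D_l,\ z\in Z .
\end{equation}

A \emph{class} is a pair $c=(j,k)$ with $\nu_c=\nu(T_j\times D_k)>0$. Put $m_{cl}=m(T_j\times D_k\times D_l)$. If $j=0$, give the class the characteristic $t^c=(\{d_k\},\delta_{d_k},0)$. If $j\ge1$, give it $t^c=(B^c,q^c,u^c)$, where
\[
B^c=\{d_k\}\cup\{d_l:m_{cl}>0\},\qquad q^c=\sum_l\frac{m_{cl}}{\nu_c}\,\delta_{d_l},\qquad u^c(a,z)=\bar u_j(a,z)+5\gamma h_k(a).
\]
Here $h_k\colon A\to[0,1]$ is continuous, with $h_k(d_k)=1$ and $h_k(d_l)=0$ for $l\ne k$.

For $j\ge1$, the distance between $t^c$ and $\bar t_j$ is at most $5\gamma$. This is clear for the payoff functions. The measure $q^c$ arises from an average of measures $q_t$ with $t\in T_j$ by moving each point at most $\gamma$, so it is within $2\gamma$ of $q_{\bar t_j}$. Each point of $B^c$ is within $\gamma$ of some $A_t$ with $t\in T_j$, and hence within $2\gamma$ of $A_{\bar t_j}$. Conversely, let $O$ be the open ball of radius $2\gamma$ about a point of $A_{\bar t_j}$. It meets $A_t$ for all $t\in T_j$, so $m(T_j\times D_k\times O)>0$ by the support assumption. Thus $O$ meets some $D_l$ with $m_{cl}>0$, and its center is within $3\gamma$ of $B^c$.

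It follows that $\nu_\gamma=\sum_{c=(j,k)}\nu_c\,\delta_{(t^c,d_k)}$ converges to $\nu$ as $\gamma\to0$. Its marginal on $A$ is within $\gamma$ of $\tau$.

\medskip\noindent\textbf{Step 2.} Let $\Lambda$ be the set of pairs $(c,l)$ such that $c=(j,k)$ has $j\ge1$, $l\ne k$ and $m_{cl}>0$. Denote the unit vectors of $\bZ_{\ge0}^\Lambda$ by $e_{cl}$. If $\kappa<\infty$, let $N=(N_{cl})$ have independent Poisson$(\kappa m_{cl})$ coordinates. If $\kappa=\infty$, let $N=0$. We construct $H\colon\bZ_{\ge0}^\Lambda\to\cM(Z_\tau)$ such that $\bE H(N)=\pi$ and
\begin{equation}\label{eq-H}
\bar u_j(d_k,\pi)\ge\bar u_j\bigl(d_l,\bE H(N+e_{cl})\bigr)-4\gamma\qquad\text{for all }(c,l)\in\Lambda .
\end{equation}

If $\kappa=\infty$, take $H\equiv\pi$. If $\kappa=0$, let $H(e_{cl})$ be the Dirac measure at a minimizer of $\bar u_j(d_l,\cdot)$ on $Z_\tau$, and let $H=\pi$ elsewhere. In both cases, the cell $T_j\times D_k\times D_l$ contains a point $(t,a,b)$ with $b\in A_t$ at which the inequality defining $\cE_\kappa(G)$ holds. Two applications of \eqref{eq-osc} give \eqref{eq-H}.

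If $0<\kappa<\infty$, take $F$ and $\eta$ from Definition~\ref{defn-kappa}. Realize $N_{cl}$ as $\eta(T_j\times D_k\times D_l)$, and put $H(N)=\bE[F(\eta)\mid N]$. Every value of $N$ has positive probability, so $H$ is defined everywhere. The Mecke equation, used for the first and last equalities, gives
\[
\kappa m_{cl}\,\bE H(N+e_{cl})=\bE[N_{cl}H(N)]=\bE[N_{cl}F(\eta)]=\kappa\int_{T_j\times D_k\times D_l}\bE F(\eta+\delta_y)\,m(\rd y).
\]
Thus $\bE H(N+e_{cl})$ is the average of $\bE F(\eta+\delta_y)$ over the cell. Average the inequality of Definition~\ref{defn-kappa}(b) over the cell, and apply \eqref{eq-osc} to both sides. This gives \eqref{eq-H}.

\medskip\noindent\textbf{Step 3.} Let $I^n=\{1,\dots,n\}$, with $\lambda_i$ proportional to $1+2^{-n-i}$. Then $\max_i|n\lambda_i-1|\to0$, and $\max_i\varepsilon_i\to0$ because $\kappa_n/n\to0$. Divide the players among the classes so that the fraction in class $c$ tends to $\nu_c$. A player in class $c=(j,k)$ has characteristic $t^c$ and is prescribed the action $d_k$.

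For a profile $x$ and $(c,l)\in\Lambda$, let $N_{cl}(x)$ count the players of class $c$ who play $d_l$. Set $\varphi^n(x)=H(N(x))$ if $\beta(s(x),\tau)\le2\gamma$. Otherwise, let $\varphi^n(x)$ be a Dirac measure at a point of $Z_{s(x)}$. In either case, $\beta(p(z),s(x))\le2\gamma$ almost surely.

Fix the realized action of one player $i$, and let the others follow the prescription with trembles. The limits in this paragraph are uniform in $i$ and her action. The total weight of the trembling players tends to zero in probability, so $\beta(s(x),\tau)\le2\gamma$ with probability tending to one. If $\kappa<\infty$, the contribution of the other players to $N_{cl}(x)$ has mean tending to $\kappa\nu_c\cdot m_{cl}/\nu_c=\kappa m_{cl}$. By Poisson approximation, the law of their contribution to the vector $N(x)$ converges in total variation to that of $N$. If $\kappa=\infty$, this is not needed, as $H$ is constant. For $i$ in class $c=(j,k)$, the law of the outcome therefore tends to $\pi$ if she plays $d_k$, and to $\bE H(N+e_{cl})$ if she plays $d_l\ne d_k$.

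By \eqref{eq-H} and the bonus $5\gamma h_k$, we obtain $V_i(d_k)-V_i(d_l)\ge\gamma-o(1)$ for all players $i$ and all their alternative actions $d_l$. Hence the prescription is a strict Nash equilibrium for large $n$. Its induced pairs converge to $(\nu_\gamma,\pi)$.

\medskip\noindent\textbf{Step 4.} Distinct sets of players have distinct total weights, so $s$ is injective on the finite set of profiles. Thus $\varphi^n=\psi^n\circ s$ for a map $\psi^n$ defined on a finite subset of $\cM(A)$. Enlarge this subset to a finite set $D$ whose open $\gamma$-balls cover $\cM(A)$. At each new point $\sigma$, let $\psi^n(\sigma)$ be a Dirac measure in $Z_\sigma$. From the ball about each $\sigma\in D$, delete the other points of $D$, and take a continuous partition of unity $\{\omega_\sigma\}$ subordinate to the resulting open cover. Then $\omega_\sigma(\sigma)=1$, so $\sum_{\sigma\in D}\omega_\sigma(\cdot)\psi^n(\sigma)$ is a continuous extension of $\psi^n$ to $\cM(A)$.

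Finally, choose $n_1<n_2<\cdots$ so that, for $\gamma=1/(h+1)$ and all $n\ge n_h$, the prescription is a strict equilibrium whose induced pair is within $\gamma$ of $(\nu_\gamma,\pi)$. Use this value of $\gamma$ for $n_h\le n<n_{h+1}$. Then $(\nu^n,\pi^n)\to(\nu,\pi)$, and (C1) and (C2) hold. \qed

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop-nested}]
Taking $F\equiv\pi$ shows that $\cE_\infty(G)\subseteq\cE_\kappa(G)$ for $0<\kappa<\infty$. The last paragraph of the proof of Theorem~\ref{thm-main}(i) shows that $\cE_\kappa(G)\subseteq\cE_0(G)$. Let $0<\kappa<\kappa'<\infty$, and suppose that $F'$ satisfies Definition~\ref{defn-kappa}(b) for $\kappa'$. Let $\eta'$ be an independent Poisson process with intensity $(\kappa'-\kappa)m$. Then $F(\cdot)=\bE F'(\cdot+\eta')$ satisfies the definition for $\kappa$. So the sets decrease.

Now let $(\nu,\pi)\in\cE_\kappa(G)$ with $0<\kappa<\infty$, and put $Q_y=\bE F(\eta+\delta_y)$. For Borel functions $f$ on $Y$ and $k$ on $Z$, with $|f|\le1$ and $k$ bounded, the Mecke equation gives
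\[
\kappa\int f(y)\bigl[Q_y(k)-\pi(k)\bigr]m(\rd y)=\mathrm{Cov}\bigl(\eta(f),F(\eta)(k)\bigr).
\]
Let $f$ be the sign of the bracket. Since $\mathrm{Var}\,\eta(f)\le\kappa$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq-cov}
\int|Q_y(k)-\pi(k)|\,m(\rd y)\le\sqrt{\mathrm{Var}\bigl(F(\eta)(k)\bigr)/\kappa}.
\end{equation}
If $(\nu,\pi)$ lies in $\cE_\kappa(G)$ for all finite $\kappa$, then \eqref{eq-cov} shows that the corresponding measures $m(\rd y)Q_y(\rd z)$ converge to $m\otimes\pi$ as $\kappa\to\infty$. Lemma~\ref{lem-ineq}, with $P^n\equiv m\otimes\pi$, gives $u_t(a,\pi)\ge u_t(b,\pi)$ for $m$-almost all $y$. By the support assumption, $(\nu,\pi)\in\cE_\infty(G)$.

For the last assertion, note that, $m$-almost everywhere,
\[
u_t(b,\pi)-u_t(a,\pi)\le u_t(b,\pi)-u_t(b,Q_y)\le\tfrac12\sum_{z\in Z_\tau}|Q_y(z)-\pi(z)|.
\]
Apply \eqref{eq-cov} to the indicator of each $z$. The variance there is at most $\pi(z)(1-\pi(z))$, and $\sum_z\sqrt{\pi(z)(1-\pi(z))}\le\sqrt{K-1}$ by the Cauchy--Schwarz inequality.
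\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-borel}]
Let $\{u_k\}$ be dense in $S$. By the Arzel\`a--Ascoli theorem, the closure $K_k$ of $\{u_k(\cdot,\sigma):\sigma\in\cM(A)\}$ in $C(A)$ is compact. Define
\[
\iota(\sigma)=\bigl(\sigma,(u_k(\cdot,\sigma))_k\bigr)\in\cM(A)\times\prod_kK_k .
\]
This map is Borel, because evaluations generate the Borel sets of $C(A)$. Let $Z$ be the closure of its range, and let $p$ be the first projection.

The function $(a,\iota(\sigma))\mapsto u_k(a,\sigma)$ extends continuously to $A\times Z$: evaluate the $K_k$-coordinate of $z$ at $a$. The range of $\iota$ is dense, so continuous extensions are unique, depend linearly on the function, and preserve the supremum norm. By taking uniform limits, every $u\in S$ has such an extension $\hat u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-own}]
The proof of Lemma~\ref{lem-limit} applies unchanged. So $(\nu,\pi)$ is feasible, and both $P^n$ and $Q^n$ converge to $m\otimes\pi$ along a subsequence. As before, \eqref{eq-ic} holds, now for every bounded continuous $f\ge0$. It remains true with $\overline u$ on the left and $\underline u$ on the right. The integrands are then bounded, and upper and lower semicontinuous respectively. The portmanteau theorem gives
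\[
\int f(y)\bigl[\overline u_t(a,\pi)-\underline u_t(b,\pi)\bigr]m(\rd y)\ge0 .
\]
Hence the bracket is nonnegative $m$-almost everywhere. By Fatou's lemma, $b\mapsto\underline u_t(b,\pi)$ is lower semicontinuous. So the inequality extends from a dense set of actions $b$ to all of $A_t$. The last assertion follows because $\overline u=u$ at points of continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-gauss}}

Write $S=ns(x)=\sum_i\delta_{x_i}$. If $x_i$ has law $\sigma_i$, then
\begin{equation}\label{eq-lap}
\mathrm{Cov}(S)=\sum_{a<b}\Bigl(\sum_i\sigma_i(a)\sigma_i(b)\Bigr)(\delta_a-\delta_b)(\delta_a-\delta_b)^{\top}.
\end{equation}

\noindent\textbf{Part (i).} Pass to a subsequence converging to $(\nu,\pi)$. By Theorem~\ref{thm-main}(i), we need only show that $\pi$ is Gaussian at $\tau$.

Choose $\gamma>0$ such that the open set $\{t:\min_aq_t(a)>\gamma\}$ has $\mu$-measure greater than $\frac12$. For large $n$, it contains the characteristics of at least $n/2$ players. Each of them has $\sigma_i(a)\ge\gamma\kappa_n/n$ for all $a$. For $v\in W$, it follows that
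\[
\mathrm{Var}(v\cdot S)=\sum_i\min_{c\in\bR}\sum_a\sigma_i(a)(v_a-c)^2\ge\tfrac12\gamma\kappa_n|v|^2 .
\]
Also, all coefficients in \eqref{eq-lap} are positive. So the normal vector $\xi^n$ with the mean and covariance of $S-n\tau$ has the form \eqref{eq-xi}.

Let $\Sigma$ be the covariance of $S$ on $W$, and put $X_i=\delta_{x_i}-\sigma_i$. Then $|\Sigma^{-1/2}X_i|\le2(\gamma\kappa_n)^{-1/2}$ and $\sum_i\bE|\Sigma^{-1/2}X_i|^2=\dim W$. By Bentkus's bound, the laws of $S-n\tau$ and $\xi^n$ differ by $O(\kappa_n^{-1/2})$, uniformly over convex sets. Each level set of $r_\tau$ is a finite disjoint union of convex sets, one for each of certain sign patterns. Hence the laws of $r_\tau(S-n\tau)$ and $r_\tau(\xi^n)$ differ by $o(1)$.

Finally, $s(x)\to\tau$ in probability, so $r(s(x))=r_\tau(S-n\tau)$ with probability tending to one. Thus the law of $r_\tau(\xi^n)$ converges to $\pi$.

\medskip\noindent\textbf{Part (ii).} Choose points $(t_i,a_i)$, $i=1,2,\dots$, whose empirical distributions converge to $\nu$, such that $A_{t_i}=A$ and $a_i$ maximizes $u_{t_i}(\cdot,\pi)$. Almost every independent sample from $\nu$ has these properties. Start from the plain game in which player $i\le n$ has characteristic $t_i$ and is prescribed $a_i$. We shall \emph{modify} $o(n)$ players, which means changing their prescriptions and setting their payoffs to zero.

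First fix $\xi$ as in \eqref{eq-xi}. Put $h_n=(n\kappa_n)^{1/4}$, so that $\kappa_n=o(h_n^2)$ and $h_n^2=o(n)$. For each pair $a<b$, modify a separate group of $\lfloor4w_{ab}^2h_n^2\rfloor$ players so that they randomize equally between $a$ and $b$. At this point, $\bE S=n\tau+o(n)$. Each action $a$ is still prescribed to $(\tau(a)+o(1))n$ unmodified players, and $\tau(a)>0$. Switching one prescription from $a$ to $b$ adds $(1-\kappa_n/n)(\delta_b-\delta_a)$ to $\bE S$. By switching $o(n)$ further players, we can therefore arrange that
\[
\bE S=n\tau+h_nv+O(1),\qquad \mathrm{Cov}(S)=h_n^2\,\mathrm{Cov}(\xi)+O(\kappa_n),
\]
where the second equality follows from \eqref{eq-lap}. The summands of $S$ are bounded, so $(S-n\tau)/h_n\to\xi$ in law by Lindeberg's theorem.

The map $r_\tau$ is locally constant outside a finite union of hyperplanes of $W$. This union has probability zero, because $\xi$ is nondegenerate on $W$. Changing one action moves $(S-n\tau)/h_n$ by at most $\sqrt2/h_n$. Hence the law of the regime when player $i$ plays $b$ converges to the law of $r_\tau(\xi)$, uniformly in $i$ and $b$. Likewise, the societal summary converges to $\tau$ in probability, uniformly in $i$ and $b$.

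Now take a sequence of vectors $\xi$ for which the law of $r_\tau(\xi)$ tends to $\pi$, and move along it sufficiently slowly as $n$ grows. We still modify only $o(n)$ players. The law of the outcome when $i$ plays $b$ now converges weakly to $\pi$, uniformly in $i$ and $b$.

For an unmodified player, put $\Delta_i=\max_bV_i(b)-V_i(a_i)$. Since $a_i$ maximizes $u_{t_i}(\cdot,\pi)$, we have $\Delta_i\to0$ uniformly over players whose characteristics lie in a given compact subset of $T$. Add $\Delta_i\mathbf 1\{a=a_i\}$ to her payoff function. Every unmodified player is now best responding, and every modified player is indifferent. So the prescription is a Nash equilibrium.

The empirical distributions of the $t_i$ are tight. Therefore these changes of payoffs do not affect the weak limit. The games converge to $G$, and $(\nu^n,\pi^n)\to(\nu,\pi)$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
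\item N.~Al-Najjar and R.~Smorodinsky (2000), Pivotal players and the characterization of influence, \emph{Journal of Economic Theory} 92, 318--342.
\item V.~Bentkus (2005), A Lyapunov-type bound in $\bR^d$, \emph{Theory of Probability and Its Applications} 49, 311--323.
\item G.~Carmona and K.~Podczeck (2021), Strict pure strategy Nash equilibria in large finite-player games, \emph{Theoretical Economics} 16, 1055--1093.
\item G.~Carmona and K.~Podczeck (2022), Approximation and characterization of Nash equilibria of large games, \emph{Economic Theory} 73, 679--694.
\item E.~Chen, B.~Wu and H.~Xu (2020), Equilibrium convergence in large games, arXiv:2011.06789, revised version.
\item E.~Chen, B.~Wu and H.~Xu (2024), The equilibrium properties of direct strategy profiles in games with many players, arXiv:2410.22144.
\item D.~Fudenberg, D.~Levine and W.~Pesendorfer (1998), When are nonanonymous players negligible?, \emph{Journal of Economic Theory} 79, 46--71.
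\item E.~Green (1980), Noncooperative price taking in large dynamic markets, \emph{Journal of Economic Theory} 22, 155--182.
\item E.~Green (1984), Continuum and finite-player noncooperative models of competition, \emph{Econometrica} 52, 975--993.
\item W.~He, X.~Sun and Y.~Sun (2017), Modeling infinitely many agents, \emph{Theoretical Economics} 12, 771--815.
\item D.~Housman (1988), Infinite player noncooperative games and the continuity of the Nash equilibrium correspondence, \emph{Mathematics of Operations Research} 13, 488--496.
\item M.~A.~Khan, K.~Rath, Y.~Sun and H.~Yu (2013), Large games with a bio-social typology, \emph{Journal of Economic Theory} 148, 1122--1149.
\item D.~Lacker and K.~Ramanan (2019), Rare Nash equilibria and the price of anarchy in large static games, \emph{Mathematics of Operations Research} 44, 400--422.
\item G.~Last and M.~Penrose (2017), \emph{Lectures on the Poisson Process}, Cambridge University Press.
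\item L.~Le Cam (1960), An approximation theorem for the Poisson binomial distribution, \emph{Pacific Journal of Mathematics} 10, 1181--1197.
\item D.~Levine and W.~Pesendorfer (1995), When are agents negligible?, \emph{American Economic Review} 85, 1160--1170.
\item R.~Myerson (1998), Population uncertainty and Poisson games, \emph{International Journal of Game Theory} 27, 375--392.
\item M.~Nutz and Y.~Zhang (2021), Mean field contest with singularity, arXiv:2103.04219.
\item T.~Palfrey and H.~Rosenthal (1984), Participation and the provision of discrete public goods: a strategic analysis, \emph{Journal of Public Economics} 24, 171--193.
\item R.~Peretz, A.~Schreiber and E.~Schulte-Geers (2020), The Lipschitz constant of perturbed anonymous games, arXiv:2004.14741.
\item L.~Qiao and H.~Yu (2014), On the space of players in idealized limit games, \emph{Journal of Economic Theory} 153, 177--190.
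\item P.~Reny (1999), On the existence of pure and mixed strategy Nash equilibria in discontinuous games, \emph{Econometrica} 67, 1029--1056.
\item R.~Selten (1975), Reexamination of the perfectness concept for equilibrium points in extensive games, \emph{International Journal of Game Theory} 4, 25--55.
\item L.~Simon and W.~Zame (1990), Discontinuous games and endogenous sharing rules, \emph{Econometrica} 58, 861--872.
\item D.~Slepian (1962), The one-sided barrier problem for Gaussian noise, \emph{Bell System Technical Journal} 41, 463--501.
\end{list}}

\end{document}
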